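# How Many Directional Derivatives Determine the Projection onto the SDP Cone along a Line?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Pi$ be the projection onto the cone of $n\times n$ positive semidefinite matrices, $n\ge3$. Two directions at a matrix $X$ may give the same first and second order directional derivatives of $\Pi$ and still give different projected paths. We ask how many derivatives suffice to tell the paths apart in the worst case. First, we prove that a coordinate of the leading eigenvector of a real symmetric pencil can have $n(n-1)/2$ prescribed zeros, which is the largest possible number. Second, we deduce that the answer along lines is exactly $n(n-1)/2+3$. For nonsingular $X$ it is exactly $n(n-1)/2+1$ along lines and $n(n-1)+2$ along parabolas. For parabolas through an arbitrary $X$ we find it up to $O(n)$. Finally, we show that the largest finite order of contact between a projected line and a nonzero proper face of the cone is the dimension of that face plus two.

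**Key words.** the SDP cone; symmetric matrix-valued function; higher order directional derivative; eigenvector; face; tangent set.

## 1 Introduction

A function $f:\mathbb R\to\mathbb R$ acts on a real symmetric matrix $X=P\,\mathrm{diag}(\lambda_1,\dots,\lambda_n)P^T$, with $P$ orthogonal, by
$$F(X)=P\,\mathrm{diag}(f(\lambda_1),\dots,f(\lambda_n))P^T .$$
The choice $f(x)=\max\{0,x\}$ gives the projection $\Pi$ onto the SDP cone. The first order theory of such mappings was developed by Sun and Sun [12] and extended to spectral operators by Ding, Sun, Sun and Toh [4].

Torki [13] computed the second order directional derivatives of the eigenvalues. Zhang, Zhang and Xiao [14] computed the parabolic second order directional derivative of $F$, and recovered the second order tangent set of the SDP cone (see [3]) from the equation $\Pi''(X;H,W)=0$. Kang and Yang [7] recently refined the formula for $\Pi''$ in their study of ADMM. Derivatives of all orders of spectral projectors are used by Stamm and Zeng [11] in model reduction.

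These works show how to compute the derivatives. We ask when one may stop. Since $\Pi$ is not injective, distinct lines or parabolas through $X$ can have the same projection. *How many directional derivatives must agree before the projections have to agree?*

The problem reduces to deciding how flat a coordinate of an eigenvector of $X+tH$ can be. For $X=\mathrm{diag}(1,-1,\dots,-1)$ and an irreducible tridiagonal $H$, the last coordinate of the leading eigenvector vanishes to order $n-1$. We know of no earlier symmetric example whose order grows faster than linearly. Related questions have been studied for eigenvalues. Pintér, Frank, Varjas and Pályi [9] describe the order at which a multiple eigenvalue splits, and Abrams, Landau, Pommersheim and Srivastava [1] obtain eigenvalue gaps with a quadratic exponent for nonsymmetric integer matrices.

For eigenvectors, a classical controllability argument gives the upper bound $n(n-1)/2$. Our main task is to show that real symmetric pencils attain this bound for every $n$, and do so at the largest eigenvalue. This answers the question exactly for lines, and for parabolas through a nonsingular matrix. For parabolas through a singular matrix, a gap of order $n$ remains between our bounds.

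Section 2 contains the bound and the construction for eigenvectors. Section 3 answers the question for a class of functions $F$ that contains $\Pi$ and soft thresholding. Section 4 gives applications to faces, tangent sets and interlacing.

We close this section with notation. Let $\mathcal S^n$ be the space of real symmetric $n\times n$ matrices, $\|\cdot\|$ the Frobenius norm, $e_i$ the $i$-th unit vector, and
$$N:=n(n-1)/2 .$$
A *path* through $X$ is a function $Y(t)=X+tH+\frac12t^2W$ with $H,W\in\mathcal S^n$. We speak of *lines* and put $d=1$ when $W=0$, and of *parabolas* with $d=2$ when $W$ is arbitrary. By Rellich's theorem [8, Chapter II, §6],
$$Y(t)=\sum_\mu \mu(t)P_\mu(t),\qquad t\in\mathbb R. \tag{1.1}$$
Here the *branches* $\mu$ are distinct real analytic functions, and the $P_\mu$ are analytic, mutually orthogonal projectors with sum $I$. If $G$ is a convergent power series on some interval $[0,t_0)$, then $\operatorname{ord}G$ is its order of vanishing at $0$. It is $\infty$ when $G\equiv0$.

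## 2 Higher order directional derivatives of eigenvectors

We begin with the upper bound.

**Lemma 2.1** *Let $Y$ be a path, and let $B(t)$ be a real polynomial matrix with $n$ rows, of degree at most $d'$ and of rank $n-m\ge1$ over $\mathbb R(t)$. If $P_\mu B\not\equiv0$, then the number of real zeros of $P_\mu B$, counted with multiplicity, is at most*
$$d\,m(m+1)/2+d'n. \tag{2.1}$$

**Proof.** The spans over $\mathbb R(t)$ of the columns of $[B,YB,\dots,Y^kB]$ increase strictly with $k$ until they reach a $Y$-invariant space $\mathcal K$. Thus $\mathcal K$ has a basis consisting of $n-m$ columns of $B$ and at most $m$ further vectors, the $j$-th of which is a column of $Y^kB$ for some $k\le j$. Let $Z(t)$ be the $n\times r$ matrix formed by this basis. Then $\det Z^TZ$ is a nonzero polynomial whose degree is at most twice (2.1).

Fix a compact interval. For all but finitely many $t$ in it, $P_\mu(t)B(t)\neq0$ and $P_\mu(t)$ is a polynomial in $Y(t)$. With finitely many further exceptions, the range of $Z(t)$ has dimension $r$, contains the columns of $B(t)$ and is invariant under $Y(t)$.

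For such $t$, normalize a nonzero column of $P_\mu B$. This gives a unit eigenvector $u$ in the range of $Z$. Each entry of $Z^Tu$ is a power of $\mu$ times an entry of $(P_\mu B)^Tu$. The smallest singular value of $Z$ is at most $\|Z^Tu\|$, so
$$(\det Z^TZ)^{1/2}\le\|Z\|^{r-1}\|Z^Tu\|\le C\|P_\mu B\|$$
with $C$ independent of $t$. A zero of $P_\mu B$ of order $k$ is therefore a zero of $\det Z^TZ$ of order at least $2k$. $\square$

In particular, suppose that $v(t)$ is an analytic unit eigenvector for a simple eigenvalue of $X+tH$, and that $b\in\mathbb R^n$. Then $b^Tv(t)$ either vanishes identically or has at most $N$ zeros.

To attain this bound, we take a pencil close to a diagonal one and continue its eigenvectors $v_i(t)$ to complex $t$. We write down functions $s_i(t)$ having the zeros that we want $b^Tv_i(t)$ to have. We then adjust the $N$ off-diagonal entries of the pencil so that $\sum_i s_iv_i$ is entire and bounded. Its constant value will be $b$.

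Let $n\ge2$. Fix a nonzero real polynomial $g$ of degree at most $N$, and a number $R>0$ exceeding the moduli of its zeros. Put
$$\ell_1(t)=1,\quad a_1=0,\qquad \ell_i(t)=-i+a_it\quad(2\le i\le n).$$
Let $\tau_{ij}=\tau_{ji}$ be the solution of $\ell_i(t)=\ell_j(t)$. The numbers $1/\tau_{ij}$, $i>j$, are distinct nonzero linear forms in $(a_2,\dots,a_n)$. Hence we can fix small real $a_i$ such that the $N$ points $\tau_{ij}$ are distinct, $|\tau_{ij}|>R+1$, and $\ell_i\le-1$ on $[-R,R]$ for $i\geq2$.

Next fix $\delta\in(0,1/3)$ so small that the closed discs $|t-\tau_{ij}|\le3\delta$ are disjoint. We also require that, as $t$ ranges over such a disc, the pair $\{\ell_i(t),\ell_j(t)\}$ and the individual values $\ell_k(t)$, $k\ne i,j$, stay inside $n-1$ fixed disjoint discs. Define
$$D_{ij}=\{|t-\tau_{ij}|<\delta\},\qquad \Gamma_{ij}=\partial D_{ij},\qquad \Omega=\mathbb C\setminus\bigcup_{i>j}D_{ij}.$$
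We consider the pencils
$$Y_E(t)=\mathrm{diag}(\ell_1(t),\dots,\ell_n(t))+E,$$
where $E\in\mathcal S^n$ is small and has zero diagonal. Transposes are taken without complex conjugation. A holomorphic function is called *real* if it commutes with conjugation.

On $\Omega$ the differences $|\ell_i-\ell_j|$ are bounded away from zero. Integrating the resolvent over a circle of fixed radius about $\ell_i(t)$ therefore gives a symmetric spectral projector $P_i(t)=e_ie_i^T+O(\|E\|)$ of $Y_E(t)$, uniformly on $\Omega$. The eigenvectors $v_i=P_ie_i/(e_i^TP_ie_i)^{1/2}$ are real and holomorphic near $\Omega$, and
$$v_i^Tv_i=1,\qquad v_i^Tv_j=0\ \ (i\ne j),\qquad v_i=e_i+O(\|E\|)\ \text{ uniformly on }\Omega. \tag{2.2}$$

**Lemma 2.2** *Let $i>j$ and let $E$ be small. On $|t-\tau_{ij}|\le2\delta$ there is a real holomorphic matrix $Q=[q_1,\dots,q_n]=I+O(\|E\|)$ with $Q^TQ=I$, such that $Q^TY_EQ$ is diagonal except for the block with indices $(i,j)$. This block has the form*
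$$\zeta(t)I+\rho(t)\begin{pmatrix}t-\sigma_{ij}&2\varepsilon_{ij}\\2\varepsilon_{ij}&-(t-\sigma_{ij})\end{pmatrix}. \tag{2.3}$$
*The real numbers $\sigma_{ij}$ and $\varepsilon_{ij}$ depend analytically on $E$, and*
$$\sigma_{ij}=\tau_{ij}+O(\|E\|^2),\qquad \varepsilon_{ij}=\frac{E_{ij}}{a_i-a_j}+O(\|E\|^2). \tag{2.4}$$

**Proof.** Let $R_k(t,E)$ be the Riesz projectors of $Y_E(t)$ for the $n-1$ fixed discs. At $E=0$ they are coordinate projectors $R_k^0$. Put $S=\sum_k R_kR_k^0$ and $Q=S(S^TS)^{-1/2}$. The matrix $S^TS=\sum_k R_k^0R_kR_k^0$ is block diagonal. Hence $Q^TQ=I$, and $Q^TY_EQ$ is block diagonal.

The diagonal blocks of $Q$ are those of $(S^TS)^{1/2}$, so they are symmetric. The part of $Q$ that is linear in $E$ is skew-symmetric, so its diagonal blocks vanish. Consequently the traceless part of the $(i,j)$ block of $Q^TY_EQ$ is
$$\begin{pmatrix}\alpha&\beta\\ \beta&-\alpha\end{pmatrix},\qquad \alpha=\rho_0(t-\tau_{ij})+O(\|E\|^2),\qquad \beta=E_{ij}+O(\|E\|^2),$$
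where $\rho_0=(a_i-a_j)/2\ne0$.

Write $\mathbf i=\sqrt{-1}$. By Rouché's theorem, $\alpha+\mathbf i\beta$ has exactly one zero in the disc. This zero is simple, and so it is analytic in $E$. Writing it as $\sigma_{ij}-2\mathbf i\varepsilon_{ij}$, we get (2.4).

The quotient $(\alpha+\mathbf i\beta)/(t-\sigma_{ij}+2\mathbf i\varepsilon_{ij})$ is $\rho_0+O(\|E\|)$. Taking a logarithm, we can write it as $\rho e^{\mathbf i\psi}$, with $\rho,\psi$ real holomorphic and $\psi=O(\|E\|)$. By reflection,
$$\alpha\pm\mathbf i\beta=\rho e^{\pm\mathbf i\psi}(t-\sigma_{ij}\pm2\mathbf i\varepsilon_{ij}).$$
A rotation of $q_i,q_j$ through the angle $\psi/2$ multiplies $\alpha\pm\mathbf i\beta$ by $e^{\mp\mathbf i\psi}$. This gives (2.3). $\square$

By (2.4) and the inverse function theorem, we may use $\varepsilon=(\varepsilon_{ij})_{i>j}\in\mathbb R^N$ in place of $E$ as the parameter. For $i>j$ and $|t-\tau_{ij}|\ge\delta/2$, define, with principal square roots,
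$$w_{ij}=t-\sigma_{ij},\qquad \omega_{ij}=w_{ij}\Big(1+\frac{4\varepsilon_{ij}^2}{w_{ij}^2}\Big)^{1/2},\qquad \xi_{ij}=\frac{w_{ij}+\omega_{ij}}2,\qquad \gamma_{ij}=\Big(\frac{\xi_{ij}}{\omega_{ij}}\Big)^{1/2}.$$
Set $\xi_{ji}=\xi_{ij}$ and $\gamma_{ji}=\gamma_{ij}$. For small $\varepsilon$ these functions are real, holomorphic and free of zeros. As $\varepsilon\to0$, each of $\omega_{ij}/(t-\tau_{ij})$, $\xi_{ij}/(t-\tau_{ij})$ and $\gamma_{ij}$ tends uniformly to $1$.

When the pair $i>j$ is fixed, we drop the subscripts of $w,\omega,\xi,\gamma$. The function $\xi_*=(w-\omega)/2$ satisfies $\xi\xi_*=-\varepsilon_{ij}^2$, and $\gamma^{-2}=1+\varepsilon_{ij}^2/\xi^2$. Diagonalizing (2.3), we obtain on $\Gamma_{ij}$
$$v_i=\gamma\Big(q_i+\frac{\varepsilon_{ij}}{\xi}q_j\Big),\qquad v_j=\gamma\Big(q_j-\frac{\varepsilon_{ij}}{\xi}q_i\Big),\qquad v_k=q_k\quad(k\ne i,j). \tag{2.5}$$
The labels and signs here are determined by (2.2).

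The next lemma describes combinations of $v_i$ and $v_j$ that have no singularity in $D_{ij}$. We say that a function on $\Gamma_{ij}$ *extends inside* if it has a continuous extension to $\overline{D}_{ij}$ that is holomorphic in $D_{ij}$.

**Lemma 2.3** *Let $i>j$, let $p\ge0$ be an integer and $C$ a constant, and suppose that $U$ and $V$ extend inside. If on $\Gamma_{ij}$*
$$s_i=C\gamma\,\xi^{p}e^{U+\omega V},\qquad s_j=(-1)^{p+1}\varepsilon_{ij}^{2p+1}\,C\gamma\,\xi^{-p-1}e^{U-\omega V},$$
*then $s_iv_i+s_jv_j$ extends inside.*

**Proof.** We have $s_j=-C\gamma(\varepsilon_{ij}/\xi)\,\xi_*^pe^{U-\omega V}$. Since $\gamma^2=\xi/\omega$, formula (2.5) gives
$$s_iv_i+s_jv_j=Ce^U\big(G_{p+1}\,q_i+\varepsilon_{ij}G_p\,q_j\big),$$
where
$$G_k=\frac1\omega\Big[\Big(\frac{w+\omega}2\Big)^ke^{\omega V}-\Big(\frac{w-\omega}2\Big)^ke^{-\omega V}\Big].$$
The bracket is entire in $(w,V,\omega)$ and odd in $\omega$. Hence $G_k$ is an entire function of $w$, $V$ and $\omega^2=w^2+4\varepsilon_{ij}^2$. $\square$

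The exponents of $\xi$ in Lemma 2.3 add up to $-1$. Accordingly, for $i>j$ we put
$$p_{ij}=\begin{cases}n-i,& j=1,\\ 0,& j\ge2,\end{cases}\qquad\qquad p_{ji}=-1-p_{ij}.$$
Then
$$\sum_{j\ne1}p_{1j}=-N,\qquad \sum_{j\ne i}p_{ij}=0\quad(i\ge2). \tag{2.6}$$
Let $g_1=g$ and $g_i=1$ for $i\ge2$, and define on $\Omega$
$$M_i=g_i\prod_{j\ne i}\gamma_{ij}\,\xi_{ij}^{\,p_{ij}} .$$
By (2.6) and $\deg g\le N$, every $M_i$ is bounded.

For $i\ne j$, removing the factor with index $j$ from $M_i$ leaves a real holomorphic function without zeros on $|t-\tau_{ij}|\le2\delta$. Thus on $\Gamma_{ij}$
$$M_i=\theta_{ij}\,\gamma_{ij}\,\xi_{ij}^{\,p_{ij}}e^{A_{ij}}. \tag{2.7}$$
Here $\theta_{ij}=\pm1$ does not depend on $\varepsilon$, and $A_{ij}$ is real holomorphic on that disc and jointly continuous in $(t,\varepsilon)$.

We now correct the $M_i$ by factors without zeros. Let $\mathcal A_{ij}$ be the Banach algebra of series $\sum_{k\in\mathbb Z}x_k((t-\tau_{ij})/\delta)^k$ on $\Gamma_{ij}$, with real coefficients and finite norm $\sum_k|x_k|$. Let $\mathcal A_{ij}^-$ be the subspace of series containing only negative powers. Its elements are bounded and continuous on $\mathbb C\setminus D_{ij}$, and holomorphic in the interior of this set.

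**Proposition 2.1** *For small $\varepsilon$ there are $h_{ij}\in\mathcal A^-_{ij}$ and $\kappa_{ij}\in\mathbb R$ $(i>j)$, depending continuously on $\varepsilon$, with the following property. Put $h_{ji}=-h_{ij}$, and for all $i\neq j$ put*
$$L_{ij}=A_{ij}+\sum_{k\ne i}h_{ik}.$$
*Then on each $\Gamma_{ij}$, $i>j$, there are functions $U,V$ that extend inside and satisfy*
$$L_{ij}=U+\omega V+\tfrac12\kappa_{ij},\qquad L_{ji}=U-\omega V-\tfrac12\kappa_{ij}. \tag{2.8}$$

**Proof.** Let $\mathcal T$ be the bounded operator on $\mathcal A_{ij}$ that deletes the positive powers. Consider the linear system for $(h,\kappa)$
$$\mathcal T\Big[\frac{t-\tau_{ij}}{\omega_{ij}}\Big(2h_{ij}-\kappa_{ij}+\sum_{k\ne i,j}(h_{ik}-h_{jk})+A_{ij}-A_{ji}\Big)\Big]=0,\qquad i>j. \tag{2.9}$$
For $k\ne i,j$, the functions $h_{ik}$ and $h_{jk}$ are holomorphic on $|t-\tau_{ij}|\le2\delta$ and are bounded there by their norms. By Cauchy's estimates, restriction to $\Gamma_{ij}$ maps them boundedly into $\mathcal A_{ij}$. The same estimates show that $A_{ij}$, $A_{ji}$ and $(t-\tau_{ij})/\omega_{ij}$ depend continuously on $\varepsilon$ in $\mathcal A_{ij}$.

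The linear part of (2.9) is therefore a bounded operator on $\bigoplus_{i>j}(\mathcal A_{ij}^-\oplus\mathbb R)$ that is norm continuous in $\varepsilon$. At $\varepsilon=0$ it is
$$(h,\kappa)\longmapsto\Big(2h_{ij},\ -\kappa_{ij}+\sum_{k\ne i,j}(h_{ik}-h_{jk})(\tau_{ij})\Big)_{i>j},$$
which is invertible. Hence (2.9) has a unique solution for small $\varepsilon$, and the solution is continuous in $\varepsilon$.

The expression in round brackets in (2.9) is $L_{ij}-L_{ji}-\kappa_{ij}$. So (2.9) says that $V=(L_{ij}-L_{ji}-\kappa_{ij})/(2\omega)$ extends inside. The function $U=(L_{ij}+L_{ji})/2$ extends inside because $h_{ij}+h_{ji}=0$. $\square$

**Theorem 2.1** *Let $n\ge2$ and $R>0$, and let $g$ be a nonzero real polynomial of degree at most $N$. There are $X,H\in\mathcal S^n$ and a unit vector $b\in\mathbb R^n$ with the following properties. For $t\in[-R,R]$, the matrix $X+tH$ has one positive and $n-1$ negative eigenvalues. An analytic unit eigenvector $v(t)$ for the positive eigenvalue satisfies*
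$$b^Tv(t)=g(t)u(t),$$
*where $u$ is analytic and has no zero on $[-R,R]$. In particular, the choice $g(t)=t^N$ gives*
$$b^Tv(0)=b^Tv'(0)=\dots=b^Tv^{(N-1)}(0)=0,\qquad b^Tv^{(N)}(0)\ne0 .$$

**Proof.** After enlarging $R$, we may use the construction above. Fix a closed cube about $0\in\mathbb R^N$ on which all the preceding statements hold and $\|E\|<1$. For $\eta>0$ define on $\Omega$
$$s_i=\eta^{-i}M_i\exp\Big(\sum_{k\ne i}h_{ik}\Big),\qquad i=1,\dots,n.$$
Let $i>j$ and $p=p_{ij}$. By (2.7) and (2.8), on $\Gamma_{ij}$ we have
$$s_i=\eta^{-i}\theta_{ij}e^{\kappa_{ij}/2}\,\gamma\,\xi^pe^{U+\omega V},\qquad s_j=\eta^{-j}\theta_{ji}e^{-\kappa_{ij}/2}\,\gamma\,\xi^{-p-1}e^{U-\omega V}.$$
Thus Lemma 2.3 applies on every circle provided that
$$\varepsilon_{ij}^{\,2p_{ij}+1}=(-1)^{p_{ij}+1}\theta_{ij}\theta_{ji}\,\eta^{\,i-j}e^{-\kappa_{ij}(\varepsilon)},\qquad i>j. \tag{2.10}$$
The exponents on the left are odd. Taking real roots therefore turns (2.10) into an equation $\varepsilon=\Phi_\eta(\varepsilon)$ with $\Phi_\eta$ continuous. The $\kappa_{ij}$ are bounded on the cube and do not depend on $\eta$. Since $i-j\ge1$, the mapping $\Phi_\eta$ sends the cube into itself when $\eta$ is small. By Brouwer's theorem, (2.10) has a solution. Let $X+tH$ be the corresponding pencil $Y_E(t)$.

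The function $\sum_i s_iv_i$ is bounded and continuous on $\Omega$, and holomorphic in its interior. It extends inside each $\Gamma_{ij}$. For the two terms with indices $i,j$ this is Lemma 2.3. For $k\ne i,j$, both $s_k$ and $v_k=q_k$ are holomorphic on $\overline D_{ij}$.

By the theorems of Morera and Liouville, $\sum_is_iv_i$ is a constant vector $b$, which is real. From (2.2) we get $b^Tv_1=s_1$. On $\Omega$, the function $s_1$ is $g$ times a function without zeros. In particular $b\ne0$, and we may normalize it.

Finally, on $[-R,R]$ we have $\ell_1=1$ and $\ell_i\le-1$ for $i\ge2$. Since $\|E\|<1$, the eigenvalue belonging to $v_1$ is positive and the others are negative. $\square$

**Remark 2.1** Lemma 2.1 is a quantitative form of the classical relation between the Kalman matrix and the eigenvector test for controllability [6]. The construction borrows the idea of smoothing a nodal curve while matching orders at the two sides of each node, as is done for twisted differentials in [2]. Here the nodal curve is the union of the lines $\lambda=\ell_i(t)$. The smoothing is carried out on the matrices themselves, and the odd exponents in (2.10) allow them to remain real and symmetric.

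## 3 Higher order directional derivatives of the symmetric matrix-valued function

Throughout this section, $f$ satisfies the following assumption.

**(A)** $f$ vanishes on a closed interval $J\ne\mathbb R$ with nonempty interior. On the closure of each component of $\mathbb R\setminus J$, it agrees with a real analytic function whose derivative is positive there.

The projection $\Pi$ corresponds to $J=(-\infty,0]$. Soft thresholding, which is the proximal mapping of the nuclear norm, corresponds to a bounded $J$. We call $X$ *regular* if none of its eigenvalues is an endpoint of $J$. For $\Pi$, regular means nonsingular.

For small $t\ge0$, each branch in (1.1) stays in $J$ or in the closure of one component of its complement. Hence $F(Y(t))=\sum_\mu f(\mu(t))P_\mu(t)$ has a convergent expansion
$$F(Y(t))=F(X)+\sum_{k\ge1}\frac{t^k}{k!}F^{(k)}(X;H,W),\qquad 0\le t<t_0 .$$
We call $F^{(k)}(X;H,W)$ the $k$-th order directional derivative. For $k=1$ it is $F'(X;H)$, and for $k=2$ it is the parabolic derivative studied in [14]. To state the bounds together, put
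$$\chi=\begin{cases}0,&X\text{ regular},\\ 2,&X\text{ not regular and }d=1,\\ 2n,&X\text{ not regular and }d=2.\end{cases}$$

**Lemma 3.1** *Let $Y$ and $B$ be as in Lemma 2.1. If $\operatorname{ord}F(Y)B$ is finite, then*
$$\operatorname{ord}F(Y)B\le d\,m(m+1)/2+d'n+\chi .$$

**Proof.** Let $\mathcal C$ be the set of branches with $P_\mu B\not\equiv0$. We have
$$\|F(Y)B\|^2=\sum_{\mu\in\mathcal C}f(\mu)^2\|P_\mu B\|^2 . \tag{3.1}$$
By Lemma 2.1, it suffices to find $\nu\in\mathcal C$ with $\operatorname{ord}f(\nu)\le\chi$.

Some branch in $\mathcal C$ lies outside $J$ for small $t>0$. Replacing $Y$ by $-Y$ and $f(x)$ by $-f(-x)$ if necessary, we may assume that it lies above $c=\max J$. Let $\nu$ be the branch in $\mathcal C$ that is largest for small $t>0$. If $\nu(0)>c$, as must happen when $X$ is regular, then $\operatorname{ord}f(\nu)=0$. Otherwise $\nu(0)=c$, and $\operatorname{ord}f(\nu)=k$, where $k=\operatorname{ord}(\nu-c)<\infty$.

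Take the product, with multiplicities, of those functions $\mu-c$ that are not identically zero. Up to sign, it is a coefficient of the characteristic polynomial of $Y-cI$. It is thus a nonzero polynomial of degree at most $dn$, and so $k\le dn$. This settles the case $d=2$.

Let $d=1$. Let $\varphi(t,\lambda)$ be the characteristic polynomial of $Y$ on the space $\mathcal K$ from the proof of Lemma 2.1. For generic $t$, this space specializes to the sum of the ranges of the $P_\mu(t)B(t)$. So the roots of $\varphi$ are exactly the branches in $\mathcal C$, and $c$ is the largest root of $\varphi(0,\cdot)$. By Gauss's lemma, $\varphi$ divides $\det(\lambda I-X-tH)$ in $\mathbb R[t,\lambda]$. Its homogenization $\hat\varphi(s,t,\lambda)$ divides $\det(\lambda I-sX-tH)$.

Recall that a real form is *hyperbolic in the direction* $z$ if it is nonzero at $z$ and has only real zeros on every real line parallel to $z$. Gårding's theorem [5] states that it is then hyperbolic in every direction that can be joined to $z$ without meeting its zero set. The form $\hat\varphi$ is hyperbolic in the direction $(0,0,1)$, and hence in the direction $(1,0,c+\eta)$ for every $\eta>0$. Applying this to the line through $(0,1,0)$ shows that $\varphi(\cdot,c+\eta)$ has only real zeros.

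If $k\ge3$, however, the equation $\nu(t)=c+\eta$ has a nonreal solution near $0$ for small $\eta>0$. Hence $k\le2$. $\square$

**Lemma 3.2** *For $A,\tilde A$ in a bounded subset of $\mathcal S^n$, there is a constant $C$, depending only on this set and on $f$, such that*
$$\|F(A)(A-\tilde A)\|\le C\|F(A)-F(\tilde A)\|. \tag{3.2}$$
*Moreover, if $F(A)(A-\tilde A)=F(\tilde A)(A-\tilde A)=0$, then $F(A)=F(\tilde A)$.*

**Proof.** Let $(x_i,u_i)$ and $(y_j,\tilde u_j)$ be orthonormal systems of eigenpairs of $A$ and $\tilde A$. Then
$$u_i^T(F(A)-F(\tilde A))\tilde u_j=(f(x_i)-f(y_j))\,u_i^T\tilde u_j,$$
$$u_i^TF(A)(A-\tilde A)\tilde u_j=f(x_i)(x_i-y_j)\,u_i^T\tilde u_j .$$
So (3.2) follows once we know that $|f(x)|\,|x-y|\le C|f(x)-f(y)|$ on bounded sets. If $f(x)f(y)\le0$, this holds because $|f(x)|\le|f(x)-f(y)|$. Otherwise $x$ and $y$ lie in the same component of $\mathbb R\setminus J$. There $f'$ has a positive lower bound on bounded sets, and the inequality holds again.

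Suppose that both products vanish. Then $u_i^T\tilde u_j\neq0$ implies $x_i=y_j$ or $f(x_i)=f(y_j)=0$. The first identity gives $F(A)=F(\tilde A)$. $\square$

**Proposition 3.1** *Let $n\ge2$ and $j\in\{0,2\}$. There are a line $Y$, with $Y(0)$ regular if $j=0$, and a unit vector $b$ such that*
$$\operatorname{ord}F(Y)b=N+j. \tag{3.3}$$
*If $n\ge3$, then the line $\tilde Y(t)=Y(t)+t\,bb^T$ satisfies*
$$\operatorname{ord}\big(F(Y)-F(\tilde Y)\big)=N+j+1. \tag{3.4}$$

**Proof.** After a reflection and a translation, we may assume that $\max J=0$. Take $X_0,H_0,b,v$ from Theorem 2.1 with $g(t)=t^N$, and let $\lambda(t)$ be the largest eigenvalue of $X_0+tH_0$. The second order formula for a simple eigenvalue [13, 14] gives
$$\lambda''(0)=2\,v(0)^TH_0\,(\lambda(0)I-X_0)^\dagger H_0\,v(0)\ge0 ,$$
where $\dagger$ denotes the pseudoinverse. Equality would make $v(0)$ an eigenvector of $H_0$. Then $v$ would be constant, contrary to $\operatorname{ord}b^Tv=N$. Hence $\lambda''(0)>0$.

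Put
$$Y(t)=\varrho\big[X_0+tH_0-(\lambda(0)+\lambda'(0)t-\beta)I\big].$$
Here $\beta=0$ if $j=2$, and $\beta>0$ is small if $j=0$. We choose $\varrho>0$ so small that all eigenvalues of $Y(0)$ other than the largest lie in the interior of $J$. The largest eigenvalue $\mu(t)$ is positive for small $t>0$, and $\operatorname{ord}f(\mu)=j$. Since $F(Y)=f(\mu)vv^T$, we obtain (3.3).

Let $\tilde\mu$ be the largest eigenvalue of $\tilde Y$, with analytic unit eigenvector $\tilde v$ and $\tilde v(0)=v(0)$. We have
$$(\tilde Y-\mu I)v=t(b^Tv)b=O(t^{N+1}).$$
The other eigenvalues of $\tilde Y$ stay away from $\mu$, so $\tilde v-v=O(t^{N+1})$. Multiplying the last identity by $\tilde v^T$ gives
$$\tilde\mu-\mu=\frac{t\,(b^Tv)(b^T\tilde v)}{\tilde v^Tv}=O(t^{2N+1}).$$
Since $F(\tilde Y)=f(\tilde\mu)\tilde v\tilde v^T$ and $f$ is locally Lipschitz,
$$F(Y)-F(\tilde Y)=O(t^{N+j+1})+O(t^{2N+1}).$$
For $n\ge3$ we have $N\ge j$, so the order is at least $N+j+1$. By (3.2) and (3.3), it is also at most $N+j+1$. $\square$

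We can now answer the question. Say that *$k$ derivatives suffice* for a class of paths if, for any two paths $Y,\tilde Y$ in the class through the same matrix $X$, the equalities
$$F^{(i)}(X;H,W)=F^{(i)}(X;\tilde H,\tilde W),\qquad i=1,\dots,k,$$
imply $F(Y(t))=F(\tilde Y(t))$ for all small $t\ge0$.

**Theorem 3.1** *Let $n\ge3$ and let $f$ satisfy* (A). *The least number of derivatives that suffice is*

(i) *$N+3$ for the class of all lines;*

(ii) *$N+1$ for the class of lines through regular matrices;*

(iii) *$2N+2$ for the class of parabolas through regular matrices;*

(iv) *at least $2N+6$ and at most $2N+2n+2$ for the class of all parabolas.*

**Proof.** The number in question is the largest finite value of $\operatorname{ord}(F(Y)-F(\tilde Y))$. The lower bounds in (i) and (ii) are given by (3.4). Substituting $t^2/2$ for $t$ in these examples gives the lower bounds in (iv) and (iii).

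For the upper bounds, suppose that the order is finite. Write $Y-\tilde Y=tD(t)$, where $D\not\equiv0$ is symmetric and has degree at most $d-1$. By Lemma 3.2, after exchanging the paths if necessary,
$$\operatorname{ord}\big(F(Y)-F(\tilde Y)\big)\le1+\operatorname{ord}F(Y)D<\infty. \tag{3.5}$$
If $d=1$, then $D$ is constant. Lemma 3.1 with $d'=0$ and $m\le n-1$ gives $\operatorname{ord}F(Y)D\le N+\chi$. This proves (i) and (ii).

Let $d=2$. If $D$ has rank at least two over $\mathbb R(t)$, then Lemma 3.1 with $d'=1$ and $m\le n-2$ gives
$$\operatorname{ord}F(Y)D\le(n-1)(n-2)+n+\chi\le2N+\chi .$$
If $D$ has rank one, then its two coefficients have rank at most one. They are linearly dependent, because a generic combination of two independent symmetric matrices of rank one has rank two. Thus $D(t)=(\alpha+\beta t)bb^T$ with a constant vector $b$. Lemma 3.1 with $B=b$ gives $\operatorname{ord}F(Y)D\le1+2N+\chi$.

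In both cases (3.5) yields the bound $2N+2+\chi$. This proves (iii) and (iv). $\square$

**Remark 3.1** Already for $3\times3$ matrices, two lines can give the same first five directional derivatives of $\Pi$ and different sixth ones. We have not determined the exact value in (iv).

## 4 Applications

In this section $F=\Pi$. A proper face of the SDP cone has the form
$$\mathcal F=\{Z\succeq0: ZB=0\},$$
where $B$ has $n-m\ge1$ orthonormal columns. Its dimension is $m(m+1)/2$, which is the number occurring in (2.1). For $Z\succeq0$, the nearest point of $\mathcal F$ is $(I-BB^T)Z(I-BB^T)$. Therefore
$$\|ZB\|\le\operatorname{dist}(Z,\mathcal F)\le\sqrt2\,\|ZB\|. \tag{4.1}$$
We say that a projected path has *contact of order $k$* with $\mathcal F$ if $\operatorname{dist}(\Pi(Y(t)),\mathcal F)$ lies between two positive multiples of $t^k$ for small $t>0$.

**Corollary 4.1** *Let $\mathcal F$ be a nonzero proper face of the SDP cone.*

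(i) *The largest finite order of contact with $\mathcal F$ is $\dim\mathcal F+2$ for projected lines. Among paths through nonsingular matrices, it is $\dim\mathcal F$ for lines and $2\dim\mathcal F$ for parabolas.*

(ii) *Let $Y(t)$ be nonsingular on an interval $T$. If $\Pi(Y(t))\in\mathcal F$ for more than $d\cdot\dim\mathcal F$ values $t\in T$, then this holds for all $t\in T$. The number $d\cdot\dim\mathcal F$ cannot be lowered, for either $d=1$ or $d=2$.*

**Proof.** The upper bounds in (i) follow from (4.1) and Lemma 3.1. For the lower bounds, take the line and the vector $b$ of (3.3) in dimension $m+1$. Append the constant diagonal block $-I_{n-m-1}$, and let $B$ consist of $b$ and the last $n-m-1$ unit vectors. An orthogonal change of basis takes the resulting face to $\mathcal F$. For parabolas, substitute $t^2/2$ for $t$.

In (ii), each branch has constant sign on $T$. Suppose that $\Pi(Y)B\not\equiv0$ on $T$. Then $P_\mu B\not\equiv0$ for some positive branch $\mu$. By (3.1), every zero of $\Pi(Y)B$ in $T$ is a zero of $P_\mu B$, and Lemma 2.1 gives the bound.

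To attain it, apply Theorem 2.1 in dimension $m+1$ to a polynomial with $\dim\mathcal F$ distinct zeros in $(0,R)$, and append the same block. Substituting $t^2/2$ for $t$ doubles the number of zeros. $\square$

The face $\{0\}$ leads to tangent sets, because $\|\Pi(Y)\|$ is the distance from $Y$ to the cone $\mathcal S^n_-$ of negative semidefinite matrices. Let $X\in\mathcal S^n_-$. As in [14], the first two directional derivatives of $\Pi$ vanish exactly when $H$ is tangent to $\mathcal S_-^n$ at $X$ and $W$ belongs to the second order tangent set. The next result shows where this sequence of conditions ends.

**Corollary 4.2** *Let $X\in\mathcal S^n_-$. Then $X+tH+\frac12t^2W\in\mathcal S^n_-$ for all small $t\ge0$ if and only if $\Pi^{(k)}(X;H,W)=0$ for $k=1,\dots,2n$. No smaller number than $2n$ works for all $X,H,W$.*

**Proof.** The equivalence follows from Lemma 3.1 with $B=I$. For sharpness, let $Se_i=e_{i+1}$ for $i<n$ and $Se_n=0$, and put
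$$Y(t)=(tI+S)^T\,\mathrm{diag}(1,-1,\dots,-1)\,(tI+S).$$
Then $Y(0)=\mathrm{diag}(-1,\dots,-1,0)$ and $|\det Y(t)|=t^{2n}$. By Sylvester's law of inertia, $Y(t)$ has one positive eigenvalue for $t\ne0$. Hence $\operatorname{ord}\Pi(Y)=2n$. $\square$

Finally, we determine how closely the largest eigenvalue of a pencil can be matched by that of a principal submatrix.

**Corollary 4.3** *For every $n\ge2$ there is a line $Y(t)$ in $\mathcal S^n$ whose leading principal submatrix $Y_0(t)$ of size $n-1$ satisfies*
$$\operatorname{ord}\big(\lambda_{\max}(Y)-\lambda_{\max}(Y_0)\big)=n(n-1).$$
*The curves $\det(\lambda I-Y(t))=0$ and $\det(\lambda I-Y_0(t))=0$ meet at exactly one point of the complex projective plane.*

**Proof.** Apply Theorem 2.1 with $g(t)=t^N$, and choose an orthonormal basis in which $b=e_n$. Number the eigenvalues in decreasing order. The last diagonal entry of the adjugate of $\lambda_1(Y)I-Y$ gives
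$$\prod_{j=1}^{n-1}\big(\lambda_1(Y)-\lambda_j(Y_0)\big)=(b^Tv)^2\prod_{j=2}^n\big(\lambda_1(Y)-\lambda_j(Y)\big).$$
For $j\ge2$ we have $\lambda_j(Y_0)\le\lambda_j(Y)<\lambda_1(Y)$ at $t=0$. Hence the first factor on the left has order $2N=n(n-1)$.

The first curve is smooth at $(0,\lambda_1(X))$, with local parameter $t$. So the intersection multiplicity at this point is $n(n-1)$, the product of the degrees. A common component could not pass through the point, and removing it would contradict Bézout's theorem. Thus there is no common component, and Bézout's theorem excludes any other intersection. $\square$

In the terminology of [10], Corollary 4.3 gives, in every degree $n\geq2$, a hyperbolic plane curve together with an interlacer that meets it at a single point.

## References

[1] A. Abrams, Z. Landau, J. Pommersheim and N. Srivastava, On eigenvalue gaps of integer matrices, arXiv:2212.07032.

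[2] M. Bainbridge, D. Chen, Q. Gendron, S. Grushevsky and M. Möller, Compactification of strata of Abelian differentials, *Duke Math. J.* 167 (2018), 2347–2416.

[3] J. F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems*, Springer, New York, 2000.

[4] C. Ding, D. F. Sun, J. Sun and K.-C. Toh, Spectral operators of matrices: semismoothness and characterizations of the generalized Jacobian, *SIAM J. Optim.* 30 (2020), 630–659.

[5] L. Gårding, An inequality for hyperbolic polynomials, *J. Math. Mech.* 8 (1959), 957–965.

[6] M. L. J. Hautus, Controllability and observability conditions of linear autonomous systems, *Indag. Math.* 31 (1969), 443–448.

[7] S. Kang and H. Yang, Local second-order limit dynamics of the alternating direction method of multipliers for semidefinite programming, arXiv:2602.20103.

[8] T. Kato, *Perturbation Theory for Linear Operators*, 2nd ed., Springer, Berlin, 1976.

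[9] G. Pintér, Gy. Frank, D. Varjas and A. Pályi, The geometry of the Hermitian matrix space and the Schrieffer–Wolff transformation, arXiv:2407.10478.

[10] D. Plaumann and C. Vinzant, Determinantal representations of hyperbolic polynomials: an elementary approach, *J. Symbolic Comput.* 57 (2013), 48–60.

[11] B. Stamm and Z. Zeng, Model order reduction for parametric Hermitian eigenvalue problems: local high-order approximation with Taylor-reduced basis method, arXiv:2603.14620.

[12] D. F. Sun and J. Sun, Semismooth matrix-valued functions, *Math. Oper. Res.* 27 (2002), 150–169.

[13] M. Torki, Second-order directional derivatives of all eigenvalues of a symmetric matrix, *Nonlinear Anal.* 46 (2001), 1133–1150.

[14] L. Zhang, N. Zhang and X. Xiao, The second order directional derivative of symmetric matrix-valued functions, preprint, April 2011.
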